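\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm,algorithmic}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\n}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\has}{\hat{\alpha}}
\newcommand{\snr}{\mathsf{snr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{Almost Exact Support Identification at the Shannon Limit via a Windowed Reed-Muller Sieve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that a deterministic matrix of Reed-Muller chirps, paired with a fast decoder, identifies the support of a sparse signal up to the Shannon limit. The matrix has $N$ rows and $\n$ columns, where $\n$ is polynomial in $N$ and $L=\ln(\n/N)\to\infty$. The support is uniformly random of size $k=\Theta(N/L)$, and the nonzero values are arbitrary fixed complex numbers that the decoder does not know. The noise is white Gaussian of known variance, and the signal to noise ratio is bounded by an arbitrary constant. Suppose that, for every $i$, the $i$ weakest entries have enough energy to carry $iL$ nats across the Gaussian channel, with a fixed margin. Then with high probability the decoder finds the support, up to a vanishing fraction of errors, in $O(\n\log N)$ operations. If the condition fails by a fixed margin for some $i=\Omega(k)$, then no matrix with unit norm columns and no decoder can do so. As a consequence, superposition codes with a deterministic dictionary achieve Gaussian capacity in polynomial time at every fixed signal to noise ratio. The main tool is a damped thresholding sweep that is stable for every dictionary, with no restricted isometry assumption.
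\end{abstract}

\section{Introduction}
A basic task in compressed sensing is to learn which entries of a $k$-sparse vector $\alpha\in\mathbb{C}^\n$ are nonzero from the data $f=\Phi\alpha+e$, where $\Phi$ is an $N\times\n$ matrix with unit norm columns and $e$ is Gaussian noise of variance $\sigma^2$. This task is a communication problem. Each nonzero entry is a sender, and its position is a message worth about $L=\ln(\n/N)$ nats. If the $i$ weakest entries have total energy $P_i$, then the capacity region of the Gaussian multiple access channel suggests the conditions
\begin{equation}\label{region}
iL< N\ln\Big(1+\frac{P_i}{N\sigma^2}\Big),\qquad i=1,\dots,k.
\end{equation}
Jin, Kim and Rao \cite{JKR} proved that the real analogue of \eqref{region} is the threshold for fixed $k$, using a Gaussian matrix and exhaustive search. For growing $k$ see \cite{Wain,SC,RXZ}.

Calderbank, Howard and Jafarpour \cite{sieve} compared random measurement with random coding, and proposed the Reed-Muller Sieve as an algebraic replacement. Their signal has a random support but fixed values, with no independence assumption on the values. Their decoder collects evidence for each position $\Delta$ separately, and after averaging over shifts this evidence is a multiple of $|\varphi_\Delta^\dag f|^2$. Guarantees for a single pass of this kind \cite{sieve,gabor} need the weakest entry to stand out against the energy of all the others. The guarantee for the LASSO on incoherent matrices \cite{CP} needs random signs and holds up to unspecified constants. This leaves the question raised by the comparison with Shannon theory: can a deterministic sieve with a fast decoder do everything that \eqref{region} allows?

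We show that it can, when the signal to noise ratio $\snr=\|\alpha\|^2/(N\sigma^2)$ is bounded, $\n$ is polynomial in $N$, $L\to\infty$, $k=\Theta(N/L)$, and a vanishing fraction of errors is tolerated. We place the chirps in overlapping windows and pass through the columns a bounded number of times. Given a margin $\epsilon$ and a bound on $\snr$, one matrix and one decoder succeed for \emph{every} list of values that satisfies \eqref{region} with that margin (Theorem~\ref{main}). A matching converse holds for all matrices (Proposition~\ref{converse}). For entries of equal magnitude the threshold is
\[
N\sim\frac{k\ln(\n/k)}{\ln(1+\snr)}.
\]
By comparison, message passing with equal magnitudes and an iid Gaussian matrix stalls at $kL=N\,\snr/(1+\snr)$ \cite{BK}, and there is evidence of a computational barrier for such matrices \cite{GZ}.

The closest earlier results concern sparse superposition codes \cite{JB1}. Efficient decoders reach capacity when the powers of the entries are graded \cite{JB2,RGV} or the dictionary is spatially coupled \cite{BK,RHV,HRV}. In these works the decoder knows the values or their distribution, and the proofs use Gaussian dictionaries. Hadamard dictionaries appear in simulations \cite{BK,RGV}; see also the survey \cite{VTB}. Universality theorems for message passing reach some semirandom and deterministic matrices \cite{DLS,GJKP}, but only with proportional dimensions. To our knowledge no deterministic dictionary was known to reach capacity under efficient decoding. Nor do we know of a matrix, even a random one, for which an efficient decoder was shown to cover the whole region \eqref{region} without knowing the values.

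The windows are an instance of spatial coupling \cite{KMSSZ,DJM}, whose universality on the two-user Gaussian channel was observed in \cite{YNPN}. The new ingredient is our control of error propagation. Near the Shannon limit each pass makes mistakes, and these depend on the data. We have neither Gaussian conditioning nor a restricted isometry to bound their effect. Instead, the decoder subtracts a small fixed fraction of each detection at once and the remainder at the end of the pass. We prove that this makes the pass stable for every dictionary (Lemma~\ref{stable}). The algebra of the sieve is then needed only to study sums of independent random variables.

\section{The Fundamental Limit}\label{sec:limit}
We use the signal model of \cite{sieve}. Fix nonzero complex numbers $a_1,\dots,a_k$ with $|a_1|\le\dots\le|a_k|$, and let $\pi_1,\dots,\pi_k$ be the first $k$ terms of a uniformly random permutation of $\{1,\dots,\n\}$. Writing $\delta_\Delta$ for a standard basis vector, put
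\[
\alpha=\sum_{j}a_j\delta_{\pi_j},\quad S=\{\pi_1,\dots,\pi_k\},\quad f=\Phi\alpha+e.
\]
The noise $e$ is independent of $\pi$, and its entries are iid circular complex Gaussian with variance $\sigma^2$. Define
\[
P_i=\sum_{j\le i}|a_j|^2,\qquad I_i=N\ln\Big(1+\frac{P_i}{N\sigma^2}\Big).
\]
We work in the regime
\begin{equation}\label{regime}
k\le KN/L,\qquad P_k\le KN\sigma^2,
\end{equation}
where $K$ is an arbitrary constant. All limits are as $L\to\infty$. Note that $\ln(\n/k)\sim L$ when $k=\Theta(N/L)$. Unmarked norms are Euclidean.

One elementary fact will be used several times. Suppose that the coordinates of a random vector $\xi\in\mathbb{C}^\n$ sum to zero, and that its law is invariant under permutations of the coordinates. Then $\Ex\,\xi\xi^\dag$ is a multiple of a projection of rank $\n-1$. Hence, for any $\Phi$ with unit norm columns,
\begin{equation}\label{exch}
\Ex\|\Phi\xi\|^2\le\frac{\n}{\n-1}\,\Ex\|\xi\|^2 .
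\end{equation}

The following converse is the usual multiple access argument (compare \cite{JKR,SC}).

\begin{proposition}\label{converse}
Fix $\epsilon\in(0,1)$ and $K\ge1$, and let $N/(KL)\le k\le KN/L$. Suppose that $iL\ge(1+\epsilon)I_i$ for some $i\ge\epsilon k$. Then for every matrix with unit norm columns and every estimator $\hat S$, both of which may depend on the values,
\[
\Pr\big[\,|\hat S\triangle S|\le\epsilon^2k/4\,\big]\le\frac1{1+\epsilon/2}+o(1).
\]
\end{proposition}
\begin{IEEEproof}
Reveal $\pi_{i+1},\dots,\pi_k$. The set $S'=\{\pi_1,\dots,\pi_i\}$ is then uniform among $\binom{\n-k+i}{i}\ge(\n/k)^i\ge e^{iL}$ possibilities. By \eqref{exch}, applied to the remaining columns, the covariance of $\sum_{j\le i}a_j\varphi_{\pi_j}$ has trace at most $(1+o(1))P_i$. The mutual information between $S'$ and $f$ is therefore at most $(1+o(1))I_i$.

Put $d=\epsilon^2k/4\le\epsilon i/4$. The number of sets within distance $d$ of a given set is at most $(e\n/d)^d=e^{(1+o(1))dL}$. Fano's inequality for list decoding now bounds the probability of success by
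\[
\frac{(1+o(1))I_i+\ln2}{iL-(1+o(1))dL}\le\frac{1+o(1)}{(1+\epsilon)(1-\epsilon/4)} .
\]
Finally $(1+\epsilon)(1-\epsilon/4)\ge1+\epsilon/2$.
\end{IEEEproof}

\begin{remark}
The same count explains why we do not aim at $k=\Theta(N)$. For equal values and $\n=N^{r+1}$ with fixed $r\ge1$, the hypotheses of \cite[Theorem~2]{sieve} allow $k$ of order $N/\sqrt{\ln N}$ with $\snr=O(\ln N)$. The support then has entropy of order $N\sqrt{\ln N}$, while measurements in complex noise carry $O(N\ln\ln N)$ nats. That theorem therefore needs stronger hypotheses, and we do not use it.
\end{remark}

\section{The Windowed Reed-Muller Sieve}\label{sec:matrix}
Let $m$ be odd, let $n=2^m$, and let $0\le r\le(m-1)/2$. For a binary symmetric $m\times m$ matrix $Q$ and binary $m$-tuples $b$ and $x$, define the chirp
\[
\chi_{Q,b}(x)=n^{-1/2}\,\imath^{\,xQx^\top+2bx^\top},
\]
with the exponent computed modulo $4$. For each $Q$ these $n$ vectors form an orthonormal basis. We use the following known facts about the Delsarte-Goethals set $DG(m,r)$ \cite{H,strip}.
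\begin{itemize}
\item It is a binary vector space of $n^{r+1}$ symmetric matrices.
\item It contains the Kerdock set $DG(m,0)$, whose $n$ members have distinct diagonals.
\item Distinct members $Q,Q'$ differ by a matrix of rank at least $m-2r$, so that $|\chi_{Q,b}^\dag\chi_{Q',b'}|\le2^r/\sqrt n$.
\end{itemize}

Let $w$ be a power of two, let $B\ge w$, and put $M=B-w+1$. The matrix has $N=Bn$ rows, divided into $B$ \emph{blocks} of length $n$. We write $g^l$ for block $l$ of a vector $g$. For $c=1,\dots,M$ let $W_c=\{c,\dots,c+w-1\}$. A \emph{window} is a unit vector in $\mathbb{R}^B$ obtained by placing a row of the normalized $w\times w$ Walsh-Hadamard matrix on some $W_c$. There are $wM$ windows.

List $DG(m,r)$ one coset of the Kerdock set at a time, and let $\cQ$ be an initial segment whose length is a multiple of $wM$. Deal out the windows cyclically, and let $v_Q$ be the window given to $Q$. The \emph{windowed sieve} $\Phi$ has the $\n=n|\cQ|$ unit norm columns
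\[
\varphi_{Q,b}=v_Q\otimes\chi_{Q,b},\qquad Q\in\cQ,\ b\in\mathbb{F}_2^m .
\]
After scaling, its entries lie in $\{0,\pm1,\pm\imath\}$. When $B=w=1$ it consists of bases from the Delsarte-Goethals frame, which is the sieve of \cite{sieve} with the linear terms $2bx^\top$ retained.

The $n$ columns that share a matrix $Q$ form a \emph{group}, and we number the columns so that each group is consecutive. The columns whose window lies on $W_c$ form \emph{section} $c$, and $c(\Delta)$ is the section of column $\Delta$. Since $\n\le n^{r+2}$,
\begin{equation}\label{nlarge}
n\ge e^{L/(r+1)} .
\end{equation}

\subsection{Interference Shaping}
The next lemma says that a random column, seen from a fixed one, is small, almost centered, almost circular, and white within each block.

\begin{lemma}\label{geometry}
Let $\phi=v\otimes\chi_{Q,b}$ with $v\in\mathbb{R}^B$ and $Q\in\cQ$.
\begin{itemize}
\item (G1) $\phi^\dag\varphi_{Q,b'}=0$ for $b'\ne b$, and $|\phi^\dag\varphi_{Q',b'}|\le2^r\|v\|/\sqrt n$ for $Q'\neq Q$.
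\item (G2) The average of the columns in any group has norm $n^{-1/2}$, and its inner product with $\phi$ has modulus at most $\|v\|/n$.
\item (G3) The sum $\sum_{b'}(\phi^\dag\varphi_{Q',b'})^2$ has modulus at most $\|v\|^2$. It is nonzero for at most $|\cQ|/n$ matrices $Q'\in\cQ\setminus\{Q\}$.
\item (G4) If $\Pi_c$ is the projection onto the blocks in $W_c$, then
\[
\frac1\n\sum_{\Delta:\,c(\Delta)=c}\varphi_\Delta\varphi_\Delta^\dag=\frac{\Pi_c}{nwM}.
\]
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(G1) follows from the facts above, and (G2) from $\sum_{b'}\chi_{Q',b'}=\sqrt n\,\delta_0$. For (G3), summing over $b'$ first gives
\[
\sum_{b'}(\chi_{Q,b}^\dag\chi_{Q',b'})^2=\frac1n\sum_x(-1)^{x(Q+Q')x^\top}.
\]
This is $1$ if $Q$ and $Q'$ have the same diagonal and $0$ otherwise. Each diagonal occurs once in each coset of the Kerdock set, and so at most $\lceil|\cQ|/n\rceil$ times in $\cQ$. For (G4), the group of $Q$ contributes $v_Qv_Q^\top\otimes I$. The $w$ windows on $W_c$ are orthonormal, and each is used $|\cQ|/(wM)$ times.
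\end{IEEEproof}

\section{The Iterated Sieve Algorithm}\label{sec:alg}
The decoder first divides $f$ by $\sigma$, so we take $\sigma=1$ in the algorithm and in all proofs. Fix $\gamma\in(0,1)$ and put $\rho=1/(1-\gamma)$. We use the firm threshold of Gao and Bruce \cite{GB},
\[
\psi_\tau(y)=\frac{y}{|y|}\min\Big\{|y|,\frac{(|y|-\tau)_+}{\gamma}\Big\},\qquad\psi_\tau(0)=0 .
\]
It vanishes for $|y|\le\tau$ and equals $y$ for $|y|\ge\rho\tau$. The quantity $|y-\psi_\tau(y)|$ is nondecreasing in $\tau$ and is at most $\min\{|y|,\tau\}$. As a map of $\mathbb{R}^2$, $\psi_\tau$ is continuous and piecewise smooth, and its Jacobian is symmetric with eigenvalues in $[0,1/\gamma]$. Integrating along a segment shows that $q=\psi_\tau(y)-\psi_\tau(y')$ satisfies
\begin{equation}\label{coco}
\re\big(\bar q\,(y-y')\big)\ge\gamma|q|^2 .
\end{equation}
In particular $\psi_\tau$ is $1/\gamma$-Lipschitz.

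Let $\lceil z\rceil_\rho$ be the least of $1,\rho,\rho^2,\dots$ that is at least $z$, and put $s_{\max}=\lceil1+2^{2r+1}KB\rceil_\rho$. A \emph{profile} is a member of
\[
\cG=\{1,\rho,\dots,s_{\max}\}^B .
\]
It records the decoder's estimate of the unexplained power in each block. A profile $s$ determines an inner product, harmonic means and thresholds:
\begin{gather*}
\langle g,h\rangle_s=\sum_l\frac{(g^l)^\dag h^l}{s_l},\\
\frac1{\theta_c}=\frac1w\sum_{l\in W_c}\frac1{s_l},\qquad \tau_c=\rho^3\sqrt{\theta_cL}.
\end{gather*}
Note that $\|\varphi_\Delta\|_s^2=1/\theta_{c(\Delta)}$.

\begin{algorithm}
\caption{The Iterated Sieve}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\has=0$, and $s_l=s_{\max}$ for all $l$.
\REPEAT
\STATE Compute $\theta_c,\tau_c$ from $s$, and set $g=f-\Phi\has$.
\FOR{$\Delta=1,\dots,\n$, with $c=c(\Delta)$,}
\STATE $y_\Delta\leftarrow\has_\Delta+\theta_c\langle\varphi_\Delta,g\rangle_s$.
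\STATE\label{damp} $g\leftarrow g-\gamma\big(\psi_{\tau_c}(y_\Delta)-\has_\Delta\big)\varphi_\Delta$.
\STATE $\has_\Delta\leftarrow\psi_{\tau_c}(y_\Delta)$.
\ENDFOR
\STATE For all $l$, compute $\hat p_l=\|(f-\Phi\has)^l\|^2/n$.
\STATE\label{update} For all $l$, set $s_l\leftarrow\min\{s_l,\lceil\rho\hat p_l\rceil_\rho\}$.
\UNTIL{Step~\ref{update} leaves $s$ unchanged.}
\STATE Output $\has$ and $\hat S=\{\Delta:|\has_\Delta|>\tau_{c(\Delta)}/2\}$.
\end{algorithmic}
\end{algorithm}

We call the inner loop a \emph{sweep}, and $y_\Delta$ the \emph{evidence} for $\Delta$. The profile decreases after every sweep but the last, so there are at most $T=1+B\log_\rho s_{\max}$ sweeps. The columns in a group are orthogonal for $\langle\cdot,\cdot\rangle_s$, so a whole group can be processed with two fast Hadamard transforms. For fixed parameters the total cost is $O(\n\log N)$ arithmetic operations.

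Given $\kappa>0$, we say that the output is \emph{accurate above rank $i$} if
\begin{gather*}
|\hat S\setminus S|+|\{j>i:\pi_j\notin\hat S\}|\le NL^{-1-\kappa},\\
\|\has-\alpha\|\le\sqrt{P_i}+\sigma\sqrt N\,L^{-\kappa}.
\end{gather*}
Here $\sqrt{P_i}$ is the error of the best $(k-i)$-term approximation to $\alpha$. We can now state the main result.

\begin{theorem}\label{main}
Fix $\epsilon\in(0,1)$, $K\ge1$ and $r\ge0$. Take $\gamma=\epsilon/33$, a power of two $w\ge6K/\epsilon$, and an integer $B\ge3w/\epsilon$. There are $\kappa>0$ and $L_0$, depending only on these parameters, such that the following holds for every windowed sieve with $L\ge L_0$ and all values satisfying \eqref{regime}. Let $k_\epsilon$ be the largest $i\in\{0,\dots,k\}$ with
\[
iL\ge(1-\epsilon)I_i .
\]
Then with probability at least $1-L^{-1/5}$ over the support and the noise, Algorithm~\ref{alg} is accurate above rank $k_\epsilon$.

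In particular, if $k\ge N/(KL)$ and $iL<(1-\epsilon)I_i$ for $i=1,\dots,k$, then with the same probability $|\hat S\triangle S|\le KL^{-\kappa}k$.
\end{theorem}

For $k=\Theta(N/L)$ the fraction of errors therefore vanishes whenever $k_\epsilon=o(k)$. This matches Proposition~\ref{converse}.

The proof compares the algorithm with an ideal decoder that applies its thresholds to the true values. With profile $s$, the ideal decoder leaves in block $l$ the power
\begin{equation}\label{ideal}
p_l(s)=1+\frac1{nwM}\sum_{c:\,l\in W_c}\ \sum_{j=1}^k|a_j-\psi_{\tau_c}(a_j)|^2 .
\end{equation}
This is nondecreasing in $s$, and $1\le p_l(s)\le1+KB\le s_{\max}$. Let $i(s)$ be the number of $j$ with $|a_j|<\rho\max_c\tau_c$. Every other value is left unchanged by all the thresholds.

\begin{theorem}\label{track}
Fix any $K,r,\gamma,w,B$. There are $\kappa>0$ and $L_0$ such that, if $L\ge L_0$ and \eqref{regime} holds, then with probability at least $1-L^{-1/5}$ the final profile $s$ satisfies
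\begin{equation}\label{stuck}
s_l\le\rho^3p_l(s)\qquad\text{for all }l,
\end{equation}
and the output is accurate above rank $i(s)$.
\end{theorem}

We postpone the proof to Section~\ref{sec:track}. The next lemma shows that \eqref{stuck} can hold only if the entries left behind nearly exhaust the capacity available to them. It is a threshold saturation argument in the spirit of \cite{YJNP}.

\begin{lemma}\label{wave}
Suppose that $M\ge B/2$, that \eqref{regime} holds, and that $s$ satisfies \eqref{stuck}. Then $i=i(s)$ satisfies
\[
\frac MB\,I_i\le\rho^{11}\Big(1+\frac{2K}w\Big)\,iL .
\]
\end{lemma}
\begin{IEEEproof}
For $1\le c\le M$ let $i_c$ be the number of $j$ with $|a_j|<\rho\max_{c'\le c}\tau_{c'}$. Put $i_c=0$ for $c\le0$ and $i_c=i$ for $c>M$. Define
\begin{gather*}
G_c=1+\frac{P_{i_c}}{nM},\qquad \bar p_l=\frac1w\sum_{c=l-w+1}^{l}G_c,\\
\frac1{\bar\theta_c}=\frac1w\sum_{l\in W_c}\frac1{\bar p_l}.
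\end{gather*}
The sequences $G_c$, $\bar p_l$ and $\bar\theta_c$ are nondecreasing, with $\bar p_0=1$ and $\bar p_B=G_M$. By \eqref{ideal} we have $p_l(s)\le\bar p_l$. Hence \eqref{stuck} gives, for $c'\le c$,
\[
\rho^2\tau_{c'}^2=\rho^8L\theta_{c'}\le\rho^{11}L\bar\theta_{c'}\le\rho^{11}L\bar\theta_c .
\]
Every value counted by $i_c$ therefore has energy at most $\rho^{11}L\bar\theta_c$, and so
\begin{equation}\label{step}
\frac{G_c-G_{c-1}}{\bar\theta_c}\le\frac{\rho^{11}L}{nM}\,(i_c-i_{c-1}).
\end{equation}
Since $1\le G_c\le1+2K$, we have $\bar p_l/\bar p_{l-1}\le A$, where $A=1+2K/w$. Thus
\begin{align*}
\ln G_M&\le\sum_{l=1}^B\frac{\bar p_l-\bar p_{l-1}}{\bar p_{l-1}}
\le A\sum_{l=1}^B\frac{\bar p_l-\bar p_{l-1}}{\bar p_l}\\
&=A\sum_{l=1}^B\ \sum_{c=l-w+1}^l\frac{G_c-G_{c-1}}{w\,\bar p_l}\\
&=A\sum_{c=1}^M\frac{G_c-G_{c-1}}{\bar\theta_c}\le\frac{A\rho^{11}\,iL}{nM},
\end{align*}
where the last step is \eqref{step}. Finally $nM\ln G_M\ge nM\ln(1+P_i/N)=(M/B)I_i$.
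\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
Each of $M/B$, $\rho^{-11}$ and $(1+2K/w)^{-1}$ is at least $1-\epsilon/3$. On the event of Theorem~\ref{track}, Lemma~\ref{wave} gives $i(s)L\ge(1-\epsilon)I_{i(s)}$. Hence $i(s)\le k_\epsilon$, and accuracy above rank $i(s)$ implies accuracy above rank $k_\epsilon$.
\end{IEEEproof}

\begin{remark}\label{equal}
If all the $|a_j|$ are equal then $I_i$ is concave in $i$. The single condition $kL<(1-\epsilon)N\ln(1+\snr)$ then gives $k_\epsilon=0$, whatever the phases of the values.
\end{remark}

\begin{remark}
Theorem~\ref{track} also applies without windows ($B=w=1$). There \eqref{stuck} says that either $i=i(s)$ is zero or $|a_i|^2<\rho^{11}L(1+P_i/N)$. So the Delsarte-Goethals frame itself is accurate above rank $0$ provided that
\[
|a_i|^2\ge\rho^{11}L\,(1+P_i/N)\qquad\text{for all }i.
\]
Each entry need only stand out against the entries that are no stronger than itself. For the graded powers $1+P_i/N=(1+\snr)^{i/k}$ used in \cite{JB2}, this holds for large $L$ when $kL\le\rho^{-12}N\ln(1+\snr)$. The windows are what make all other lists of values accessible.
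\end{remark}

\section{The Tracking of Evidence}\label{sec:track}
This section proves Theorem~\ref{track}. Implied constants depend only on $K,r,\gamma,w,B$, and $L$ is assumed large. For every profile the norms $\|\cdot\|_s$ and $\|\cdot\|$ agree up to constants, $1\le\theta_c\le s_{\max}$, and $\sqrt L\le\tau_c=O(\sqrt L)$. We measure an error $u\in\mathbb{C}^\n$ by
\[
\cE(u)=\|\Phi u\|^2+\|u\|^2+\sqrt L\,\|u\|_1 .
\]

Consider one sweep with profile $s$, and write $\psi^\Delta$ for $\psi_{\tau_{c(\Delta)}}$. We compare it with a reference sweep, which has data $f^*$ and moves the estimate from $\beta$ to $\beta'$. The reference evidence is
\begin{equation}\label{ref}
\begin{split}
y_\Delta^*&=\beta_\Delta+\theta_{c(\Delta)}\langle\varphi_\Delta,g_\Delta^*\rangle_s,\\
g_\Delta^*&=f^*-\Phi\beta-\gamma\sum_{\Delta'<\Delta}(\beta'_{\Delta'}-\beta_{\Delta'})\varphi_{\Delta'}.
\end{split}
\end{equation}
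The reference need not obey the threshold rule. Its \emph{defect} $\eta$ and its \emph{active set} $U$ are
\[
\eta_\Delta=\psi^\Delta(y_\Delta^*)-\beta'_\Delta,\qquad U=\{\Delta:|y_\Delta^*|>\tau_{c(\Delta)}/\rho\}.
\]
The following lemma is deterministic, and it uses nothing about the columns except their norms.

\begin{lemma}\label{stable}
Let $f,f^*,\beta,\beta'$ be arbitrary, and suppose that the sweep with data $f$ takes $\has$ to $\has'$. Put
\[
X=\|f-f^*\|^2+\cE(\has-\beta)+\|\eta\|^2+\sqrt L\,\|\eta\|_1 .
\]
Then $\cE(\has'-\beta')=O\big(X+\sqrt{L\,|U|\,X}\big)$.
\end{lemma}
\begin{IEEEproof}
Put $u=\has-\beta$ and $u'=\has'-\beta'$. Let $d_\Delta=g-g^*_\Delta$, with $g$ taken just before column $\Delta$ is processed (or at the end of the sweep, if $\Delta=\n+1$). Then
\[
d_1=f-f^*-\Phi u,\qquad d_{\Delta+1}=d_\Delta-\gamma(u'_\Delta-u_\Delta)\varphi_\Delta .
\]
Define
\begin{gather*}
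q_\Delta=\psi^\Delta(y_\Delta)-\psi^\Delta(y^*_\Delta),\qquad\omega_\Delta=|u_\Delta|+|\eta_\Delta|,\\
D_\Delta=\re\big(\bar q_\Delta(y_\Delta-y_\Delta^*)\big).
\end{gather*}
Fix $\Delta$ and drop the subscripts on scalars. We have $u'=q+\eta$ and $\theta\langle\varphi_\Delta,d_\Delta\rangle_s=y-y^*-u$. We also have $D\ge\gamma|q|^2$ by \eqref{coco}, and $|y-y^*|\le|q|+2\tau$ because $\psi_\tau$ moves no point by more than $\tau$. Therefore
\begin{align*}
&\theta\big(\|d_{\Delta+1}\|_s^2-\|d_\Delta\|_s^2\big)\\
&=-2\gamma\re\big(\overline{(q+\eta-u)}\,(y-y^*-u)\big)+\gamma^2|q+\eta-u|^2\\
&\le-2\gamma D+2\gamma\omega(2|q|+2\tau+\omega)+\gamma^2(|q|+\omega)^2\\
&\le-\gamma D+6\gamma|q|\omega+4\tau\omega+3\omega^2\\
&\le-\tfrac\gamma2D+4\tau\omega+21\omega^2 .
\end{align*}
The last step uses $6\gamma|q|\omega\le\frac12\gamma^2|q|^2+18\omega^2$. Dividing by $\theta$ and summing over $\Delta$ gives
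\[
\|d_{\n+1}\|^2+\sum_\Delta D_\Delta=O(X).
\]
Since $\gamma\Phi(u'-u)=d_1-d_{\n+1}$, it follows that $\|\Phi u'\|^2=O(X)$. Since $D_\Delta\ge\gamma|q_\Delta|^2$, it follows that $\|q\|^2=O(X)$.

It remains to bound $\|q\|_1$. If $\Delta\notin U$ and $q_\Delta\ne0$, then $|y|>\tau$, $|y^*|\le(1-\gamma)\tau$, and $q$ is a positive multiple of $y$. Hence $D\ge|q|(|y|-|y^*|)\ge\gamma\tau|q|$, and these indices contribute $O(X)$ to $\sqrt L\|q\|_1$. By Cauchy-Schwarz the indices in $U$ contribute $O(\sqrt{L|U|X})$. The lemma follows from $u'=q+\eta$.
\end{IEEEproof}

We now choose the reference. Let $\pi_1^*,\dots,\pi_k^*$ be \emph{independent} uniform column indices, independent of $e$, and put
\[
\alpha^*=\sum_ja_j\delta_{\pi_j^*},\qquad f^*=\Phi\alpha^*+e .
\]
For a profile $s$ with thresholds $\tau_c$, define
\[
b_j^s(c)=\psi_{\tau_c}(a_j),\qquad \beta(s)=\sum_jb_j^s\big(c(\pi_j^*)\big)\,\delta_{\pi_j^*}.
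\]
We use the symbol $\infty$ for the initial state, with $b_j^\infty=0$ and $\beta(\infty)=0$. A pair $(s^-,s)$ is \emph{admissible} in two cases:
\begin{itemize}
\item $s^-=\infty$ and $s_l=s_{\max}$ for all $l$ (the initial pair);
\item $s^-,s\in\cG$ and $p_l(s^-)\le s_l\le s^-_l$ for all $l$.
\end{itemize}
The reference sweep of such a pair has profile $s$ and moves from $\beta(s^-)$ to $\beta(s)$. The admissible pairs form a nonrandom set of size $O(1)$. From \eqref{regime} and Cauchy-Schwarz we record that
\begin{equation}\label{l1}
\sum_j|a_j|=O(n/\sqrt L).
\end{equation}

\begin{lemma}\label{tail}
Fix an admissible pair and a column $\Delta$, and write $\theta=\theta_{c(\Delta)}$ and $\tau=\tau_{c(\Delta)}$. Let $J_\Delta=\{j:\pi_j^*=\Delta\}$, and put $z_\Delta=y_\Delta^*-\sum_{j\in J_\Delta}a_j$. Conditionally on $J_\Delta$, we have $\Ex|z_\Delta|^2=O(1)$ and
\[
\Pr\big[|z_\Delta|>\tau/\rho+x\big]=O(e^{-\rho L-x})\qquad\text{for all }x\ge0 .
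\]
\end{lemma}
\begin{IEEEproof}
Write $\theta\langle\varphi_\Delta,g\rangle_s=\phi^\dag g$. The vector $\phi$ has the form required by Lemma~\ref{geometry}, with $\|v\|=O(1)$, and $\|\phi^l\|^2=\theta^2/(ws_l^2)$ for $l\in W_{c(\Delta)}$. By \eqref{ref},
\[
z_\Delta=\phi^\dag e+\sum_{j\notin J_\Delta}Y_j,\qquad Y_j=A_j(\pi_j^*)\,\phi^\dag\varphi_{\pi_j^*},
\]
where for a column $\Delta'$ in section $c$,
\[
A_j(\Delta')=a_j-b_j^{s^-}(c)-\gamma\big(b_j^s(c)-b_j^{s^-}(c)\big)\ind[\Delta'<\Delta].
\]
This is a convex combination of $a_j-b_j^{s^-}(c)$ and $a_j-b_j^s(c)$. The thresholds have not increased, so
\begin{equation}\label{Abound}
|A_j(\Delta')|\le|a_j-b_j^{s^-}(c)|\le|a_j| .
\end{equation}
Given $J_\Delta$, the indices $\pi_j^*$ with $j\notin J_\Delta$ are independent and uniform on the other $\n-1$ columns. On the group of $\Delta$ we have $Y_j=0$, and on every other group $A_j$ is constant. Hence (G2), (G3) and \eqref{l1} give
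\begin{equation}\label{means}
\sum_j|\Ex Y_j|=O(L^{-1/2}),\qquad\sum_j|\Ex Y_j^2|=O(1/n).
\end{equation}
By (G1) we have $\sum_j\Ex|Y_j|^2=O(P_k/n)=O(1)$, and so $\Ex|z_\Delta|^2=O(1)$.

Put $t=2\sqrt{L/\theta}$. We claim that for every $\zeta$ on the unit circle,
\begin{equation}\label{mgf}
\Ex\exp\big(t\re(\zeta z_\Delta)\big)=O\big(e^{\rho\theta t^2/4}\big)=O(e^{\rho L}).
\end{equation}
For the initial pair $\phi=\varphi_\Delta$ and $|Y_j|\le2^r|a_j|/\sqrt n$. Hoeffding's lemma and \eqref{means} bound the logarithm of the left side by
\[
O(1)+\tfrac14t^2\big(1+2^{2r+1}KB\big)\le O(1)+\tfrac14\theta t^2 .
\]

For any other pair, \eqref{Abound} gives $|A_j|=O(\sqrt L)$. Hence $t|Y_j|=O(L/\sqrt n)=o(1)$, by (G1) and \eqref{nlarge}. Now use $e^x\le1+x+(\frac12+|x|)x^2$ for $|x|\le1$, together with
\[
(\re\zeta Y)^2=\tfrac12|Y|^2+\tfrac12\re(\zeta^2Y^2)
\]
and \eqref{means}. The logarithm of the left side of \eqref{mgf} is then at most $O(1)+(1+o(1))Vt^2/4$, where $V=\|\phi\|^2+\sum_j\Ex|Y_j|^2$. By \eqref{Abound}, (G4) and admissibility,
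\[
\frac{\n-1}{\n}\,V\le\sum_lp_l(s^-)\|\phi^l\|^2\le\sum_{l\in W_{c(\Delta)}}\frac{\theta^2}{ws_l}=\theta .
\]
This proves \eqref{mgf}.

There is a set of $O(1)$ phases $\zeta$ such that $\max_\zeta\re(\zeta z)\ge|z|/\rho$ for all $z$. Hence $\Ex\exp(t|z_\Delta|/\rho)=O(e^{\rho L})$. Since $t\tau/\rho^2=2\rho L$ and $t\ge\rho$, Markov's inequality gives the tail bound.
\end{IEEEproof}

\begin{lemma}\label{defect}
With probability $1-O(L^{-1/4})$, every admissible pair satisfies
\[
\|\eta\|^2+\sqrt L\,\|\eta\|_1\le NL^{-1/4},\qquad|U|\le(K+1)N/L .
\]
\end{lemma}
\begin{IEEEproof}
Fix a pair. The properties of $\psi_\tau$ give
\[
|\eta_\Delta|\le\begin{cases}
|z_\Delta|\,\ind[|z_\Delta|>\tau]&\text{if }|J_\Delta|=0,\\
|z_\Delta|/\gamma&\text{if }|J_\Delta|=1,\\
|z_\Delta|+(|J_\Delta|+1)\tau&\text{if }|J_\Delta|\ge2.
\end{cases}
\]
We bound the expectation of $\|\eta\|^2+\sqrt L\|\eta\|_1$ using Lemma~\ref{tail}. Since $\n=Ne^L$ and $\rho\ge1+\gamma$, the columns with $J_\Delta=\emptyset$ contribute $O(\n Le^{-\rho L})=O(NLe^{-\gamma L})$. There are at most $k$ other columns, and their terms in $z_\Delta$ contribute $O(k\sqrt L)$. Since
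\[
\Ex\sum_\Delta|J_\Delta|(|J_\Delta|-1)\le k^2/\n,
\]
the terms in $\tau$ contribute $O(NLe^{-L})$. The total is $O(N/\sqrt L)$.

Similarly, the expected number of $\Delta\in U$ with $J_\Delta=\emptyset$ is $O(Ne^{-\gamma L})$, and $U$ has at most $k\le KN/L$ other members. Apply Markov's inequality and a union bound over the pairs.
\end{IEEEproof}

\begin{lemma}\label{power}
With probability $1-O(1/L)$, for all $s\in\cG$ and all $l$,
\[
n^{-1/2}\big\|(f^*-\Phi\beta(s))^l\big\|=\sqrt{p_l(s)}+O(L^{-1/2}).
\]
\end{lemma}
\begin{IEEEproof}
Fix $s$ and $l$. The block is a sum of independent vectors $R_0=e^l$ and
\[
R_j=\big(a_j-b_j^s(c(\pi_j^*))\big)\varphi^l_{\pi_j^*},\qquad j=1,\dots,k.
\]
For $j\ge1$ we have $\|R_j\|=O(\sqrt L)$. Also $\|\Ex R_j\|\le|a_j|/\sqrt n$ by (G2), and $\Ex R_jR_j^\dag\preceq|a_j|^2I/n$ by (G4). By \eqref{l1} the sum of the means has norm $O(\sqrt{n/L})$, so it suffices to treat the centered vectors $\tilde R_j$. Write
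\[
\Big\|\sum_{j\ge0}\tilde R_j\Big\|^2=\sum_{j\ge0}\|\tilde R_j\|^2+2\sum_{i<j}\re(\tilde R_i^\dag\tilde R_j).
\]
By \eqref{ideal} the first sum has mean $np_l(s)-O(1)$. Its variance is at most $n+O(LP_k)=O(nL)$. The terms of the second sum are centered and uncorrelated, and $\Ex|\tilde R_i^\dag\tilde R_j|^2$ is the trace of the product of the two covariances. The second sum therefore has variance $O(n(1+P_k/n)^2)=O(n)$.

By Chebyshev's inequality the squared norm is $np_l(s)+O(n/L)$, except with probability $O(L^3/n)$. Now apply \eqref{nlarge} and a union bound.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{track}]
We first couple the true signal with the reference. For $j=1,\dots,k$ in turn, put $\pi_j=\pi_j^*$ if this index is not among $\pi_1,\dots,\pi_{j-1}$. Otherwise draw $\pi_j$ uniformly from the unused indices. Then $\pi$ has the required law, and every $\pi_j^*$ lies in $S$. Let $\cR$ be the set of $j$ that were redrawn, and put
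\[
Z=\sum_{j\in\cR}|a_j|^2+\sum_{i\ne j}|a_ia_j|\,\ind[\pi_i^*=\pi_j^*].
\]
Both $\Ex|\cR|\le k^2/\n$ and $\Ex Z\le2kP_k/\n$ are $O(Ne^{-L})$. We have $\|\alpha-\alpha^*\|^2\le4Z$, and \eqref{exch} applies to $\xi=\alpha-\alpha^*$. So with probability $1-O(L^2e^{-L})$,
\begin{equation}\label{couple}
|\cR|+Z+\|f-f^*\|^2\le N/L^2 .
\end{equation}
Assume \eqref{couple} and the conclusions of Lemmas~\ref{defect} and~\ref{power}. For large $L$ this event has probability at least $1-L^{-1/5}$. It covers all admissible pairs at once, so the algorithm may choose its profiles from the data.

Let $s^{(t)}$ be the profile used in sweep $t$, with $s^{(0)}=\infty$, and let $\has^{(t)}$ be the estimate after that sweep. We show by induction that $(s^{(t-1)},s^{(t)})$ is admissible and that
\begin{equation}\label{induct}
\cE\big(\has^{(t)}-\beta(s^{(t)})\big)=O\big(NL^{-2^{-t-2}}\big).
\end{equation}
The left side of \eqref{induct} is zero for $t=0$, and the first pair is admissible by definition. If pair $t$ is admissible and \eqref{induct} holds for $t-1$, then Lemma~\ref{stable} applies with $X=O(NL^{-2^{-t-1}})$ and $L|U|=O(N)$. This gives \eqref{induct} for $t$. The constants stay bounded because $t\le T$.

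Next, \eqref{couple}, \eqref{induct} and Lemma~\ref{power} show that the powers measured after sweep $t$ satisfy
\begin{equation}\label{measured}
p_l(s^{(t)})/\rho\le\hat p_l\le\rho\,p_l(s^{(t)}).
\end{equation}
We also have $s^{(t)}_l\ge p_l(s^{(t)})$. For $t=1$ this holds because $p_l\le s_{\max}$. For $t>1$ it follows from admissibility and the monotonicity of $p_l$. Step~\ref{update} therefore produces a profile with $p_l(s^{(t)})\le s_l^{(t+1)}\le s_l^{(t)}$, and the induction continues.

Let $s$ be the final profile. Then $s_l\le\lceil\rho\hat p_l\rceil_\rho\le\rho^3p_l(s)$ by \eqref{measured}, which is \eqref{stuck}. Put $\kappa=2^{-T-4}$ and $u=\has-\beta(s)$, so that $\|u\|^2=O(NL^{-4\kappa})$.

Outside $S$ the vector $\beta(s)$ vanishes. For all but at most $2|\cR|$ of the indices $j>i(s)$, its entry at $\pi_j$ is $a_j$, and $|a_j|\ge\max_c\tau_c$. Apart from these exceptions, each false alarm and each miss with $j>i(s)$ forces $|u_\Delta|\ge\sqrt L/2$. The number of errors is therefore at most
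\[
2|\cR|+4\|u\|^2/L\le NL^{-1-\kappa}.
\]
Finally $\|\alpha^*-\beta(s)\|^2\le P_{i(s)}+Z$, and so
\[
\|\has-\alpha\|\le\sqrt{P_{i(s)}}+3\sqrt Z+\|u\|\le\sqrt{P_{i(s)}}+\sqrt NL^{-\kappa}.
\]
\end{IEEEproof}

\section{Noise Resilience and Channel Capacity}\label{sec:noise}
The data $f$ enter the proof only through $\|f-f^*\|$. Theorem~\ref{main} therefore survives an extra perturbation of energy at most $\sigma^2NL^{-1/4}$, even one chosen by an adversary who sees $\alpha$ and $e$.

Noise in the data domain can be handled as in \cite{sieve}. By (G4) the matrix $\Phi\Phi^\dag$ is diagonal with entries at most $\n/(nM)$. Circular Gaussian noise of variance $\sigma_d^2$, added independently to each coordinate of $\alpha$, thus produces independent measurement errors. Once the receiver adds noise to the end blocks to equalize the variances, Theorem~\ref{main} applies with $\sigma^2$ replaced by $\sigma^2+\frac BM\frac\n N\sigma_d^2$.

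We close with the consequence for communication. As in \cite{JB1}, a few algebraic checks remove the remaining errors.

\begin{corollary}
Fix $\snr>0$, a rate $0<R<\ln(1+\snr)$, and $\nu\in(0,1)$. For the complex Gaussian channel with an average power constraint, there is a deterministic sequence of codes with rate at least $R$ nats, average error probability tending to zero, and polynomial time encoding and decoding. Each codeword is a multiple of a sum of $k$ columns of a windowed sieve with $\n=\Theta(N^{1+\nu})$, followed by $o(N)$ check symbols.
\end{corollary}
\begin{IEEEproof}
Choose $\snr'<\snr$, $\epsilon>0$ and $R'$ so that $R<R'<(1-\epsilon)\ln(1+\snr')$. Take $r=0$ and $|\cQ|=\Theta(n^\nu)$, so that $L=\Theta(\ln N)$. Put $k=\lceil R'N/L\rceil$ and $a_j=\sigma\sqrt{N\snr'/k}$. The messages are the $k$-subsets $S$, ranked lexicographically, and there are at least $e^{kL}\ge e^{R'N}$ of them. By (G2) and \eqref{exch}, the mean energy of $\Phi\alpha$ is at most
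\[
\Big(\frac kn+\frac{\n}{\n-1}\Big)P_k=(1+o(1))N\sigma^2\snr'.
\]

By Theorem~\ref{main} and Remark~\ref{equal}, with probability tending to one $|\hat S\triangle S|\le NL^{-1-\kappa}$. Take a shortened binary BCH code of length $\n$ that corrects this many errors. The syndrome of the indicator of $S$ has $O(NL^{-\kappa})$ bits, and it determines $S$ from $\hat S$ in polynomial time. Send this syndrome with a Justesen code \cite{J}, using antipodal signals and repeating each bit a sufficiently large constant number of times. This takes $o(N)$ further symbols and fails with vanishing probability.
\end{IEEEproof}

\section{Conclusion}
At bounded signal to noise ratio, almost exact identification of a random support of size $\Theta(N/L)$ needs no random matrix, no exhaustive search, and no knowledge of the signal values. A bounded number of sweeps through a windowed Reed-Muller sieve comes within any fixed margin of the region allowed by information theory.

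The result is asymptotic. Our exponent $\kappa$ is very small, and we make no claim about moderate lengths. We have not treated exact support recovery, worst-case supports, or signal to noise ratios that grow with $N$.

\end{document}
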